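# Weak Duality Implies Zero Gap for Fritz John Type Duals of Continuous Programs under Filippov–Tonelli Type Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Fritz John type dual of Husain, Ahmed and Shah for a nondifferentiable continuous program with equality and inequality constraints. Primal arcs are absolutely continuous and multipliers are bounded and measurable. We assume that optimal solutions exist and are uniformly bounded; that the sets of admissible velocities remain convex, with the cost convex on them, when the right-hand sides are perturbed; and that either the velocities are bounded or Tonelli type growth conditions hold. We prove that the optimal value is then a limit of values of exactly feasible dual points whose cost multiplier is one. Weak duality therefore implies a zero duality gap. No closed range hypothesis, constraint qualification or convexity in the state is used. Examples show that the dual supremum need not be attained, so that the original strong duality theorem fails as stated, and that the boundedness or growth assumption cannot be omitted.

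**Key words:** Fritz John type duality; Zero duality gap; Nonregular mixed constraints; Smooth variational principle; Natural boundary conditions

## 1. INTRODUCTION

A strong duality theorem of Wolfe or Mond–Weir type is usually proved by finding multipliers at an optimal solution, and this step requires regular constraints. Weir and Mond [1] avoided a constraint qualification in nonlinear programming by building the dual from the Fritz John conditions. In continuous programming this device is less effective, since even Fritz John multipliers may fail to exist as functions of time.

Duality for variational problems goes back to Mond and Hanson [2], and Chandra *et al.* [3] treated costs containing the square root of a quadratic form. Husain *et al.* [4] proposed a Fritz John type dual for such problems with equality and inequality constraints. Their strong duality theorem rests on a multiplier rule in which the linearized equality constraint has closed range. It also assumes semi-strict pseudoconvexity of the inequality constraints.

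Several theories address irregular constraints. The duality theory of Rockafellar [5] requires joint convexity in state and velocity. Dmitruk and Osmolovskii [6] allow a nonregular mixed inequality, but a measure enters their adjoint equation. The asymptotic maximum principle of Moreira and de Oliveira (see [7, Theorem 2.4]) needs no constraint qualification. It assumes that the quadratic penalty functional is weakly lower semicontinuous, allows the cost multiplier to tend to zero, and gives the adjoint equation only up to an error. The conditions of do Monte *et al.* [8], for problems without derivatives, also contain an error term. Neither a measure nor an error term is admissible in the dual of [4].

In this paper we construct points that satisfy the constraints of that dual exactly, have cost multiplier one, and have values tending to the primal minimum. We assume that the optimal solutions exist and are uniformly bounded. In place of regularity we impose one of the conditions (A), (B) below, which are convexity and growth conditions in the velocity of the kind used in existence theory [9]. Under these assumptions weak duality implies a zero gap, however degenerate the constraint gradients may be. The result extends to natural boundary values.

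Our hypotheses and those of [4] are not nested. We use larger classes of arcs and multipliers, and we prove equality of values without dual attainment. Examples 1–3 show that attainment can fail even under the hypotheses of [4], that some condition on large velocities is needed, and that piecewise smooth primal arcs do not suffice.

Producing dual feasible points by an exterior penalty is classical in finite dimensions [10]. Here there are two further obstacles. First, the penalized functional need not be weakly lower semicontinuous. We apply the variational principle of Borwein and Preiss [11] to the values of the constraints, so that its correction term is absorbed by the multipliers. This idea is related to the proximal analysis of value functions of Clarke and Loewen [12]. Second, an auxiliary velocity bound would add a term to the Euler equation. We show that this bound is inactive by estimating the costate.

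## 2. STATEMENT OF THE PROBLEMS AND PRELIMINARIES

Let $I=[a,b]$. Let $f,g,h$ be continuously differentiable functions of $(t,x,v)\in I\times R^n\times R^n$, with values in $R$, $R^m$ and $R^l$ respectively. Let $B(t)$ be a continuous, symmetric, positive semidefinite matrix. An *arc* is an absolutely continuous map $x:I\to R^n$. We write $\phi[x](t)=\phi(t,x(t),\dot x(t))$, and $g^+$ for the componentwise positive part of $g$. Relations between functions of $t$ hold almost everywhere. The equation $q=Dp$ means that $p$ agrees almost everywhere with an arc whose derivative is $q$.

The primal problem, over arcs for which $f[x]$ is integrable, is:

**(CEP):** Minimize
$$J(x)=\int_I\left\{f[x]+(x^TBx)^{1/2}\right\}dt$$
subject to
$$x(a)=\alpha,\qquad x(b)=\beta, \tag{1}$$
$$g[x]\le0,\qquad h[x]=0. \tag{2}$$

For bounded measurable $w$, put $J_w(x)=\int_I\{f[x]+x^TBw\}\,dt$. By the Schwarz inequality,
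$$J_w(x)\le J(x)\quad\text{whenever } w^TBw\le1. \tag{3}$$

A *tube* is a set $T=\{(t,x):t\in I,\ |x-x_0(t)|\le\rho\}$, where $x_0$ is continuous and $\rho>0$. An arc $x$ lies *strictly inside* $T$ if $\|x-x_0\|_\infty<\rho$. Define
$$K(t,x;\lambda,\mu)=\{v:\ g(t,x,v)\le\lambda,\ h(t,x,v)=\mu\}.$$
This set may be empty. We shall assume one of the following conditions.

**(A) Bounded velocities.** There are $R,\delta>0$ such that, for all $(t,x)\in T$:

- every $v\in K(t,x;0,0)$ satisfies $|v|<R$;
- whenever $\lambda\ge0$ and $|\lambda|,|\mu|\le\delta$, the set $K(t,x;\lambda,\mu)\cap\{|v|\le R\}$ is convex and $f(t,x,\cdot)$ is convex on it.

**(B) Coercive cost.** For all $(t,x)\in T$, $\lambda\ge0$ and $\mu$, the set $K(t,x;\lambda,\mu)$ is convex and $f(t,x,\cdot)$ is convex on it. Moreover, $f(t,x,v)/|v|\to\infty$ as $|v|\to\infty$, uniformly on $T$, and for some $C$,
$$|f_x|+|g_x|+|h_x|\le C(1+|f|)\quad\text{on }T\times R^n.$$

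The convexity requirements hold if $f$ is convex in $v$ and the functions $g_i,\pm h_j$ have convex sublevel sets in $v$. This does not make penalties convex. For example, $g(v)=\int_0^v s^2\sin^2(1/s)\,ds$ is strictly increasing and has stationary points accumulating at $0$ from the right. Hence no differentiable exterior penalty composed with $g$ is convex near $0$.

**Theorem 1 (Necessary optimality conditions):** Let (A) or (B) hold on a tube $T$. Suppose that $J$ attains its least value $J^*$ over the feasible arcs with graph in $T$, and that all the minimizers lie strictly inside $T$.

Then there are a minimizer $\bar x$, Lipschitz arcs $u_k$ satisfying (1), and bounded measurable functions $y_k,z_k,w_k$ such that
$$u_k\to\bar x\ \text{uniformly},\qquad J_{w_k}(u_k)\to J^*,$$
and each $(u,y,z,w)=(u_k,y_k,z_k,w_k)$ satisfies
$$f_x[u]+Bw+y^Tg_x[u]+z^Th_x[u]=D\left(f_v[u]+y^Tg_v[u]+z^Th_v[u]\right), \tag{4}$$
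$$y\ge0,\qquad w^TBw\le1, \tag{5}$$
$$y_i\,g_i[u]\ge0,\qquad z_j\,h_j[u]\ge0\quad\text{for all components } i,j. \tag{6}$$
In addition:

(a) Under (A), $\|\dot u_k\|_\infty\le R$, and $g^+[u_k]$ and $h[u_k]$ tend to zero in $L^\infty$.

(b) If $f,g,h$ are $C^2$, $B$ is $C^1$, $f_{vv}$ is positive definite, each $g_i$ is convex in $v$, and $h$ is affine in $v$, then one can take $u_k\in C^2$ and $y_k,z_k,w_k\in C^1$.

The proof uses two standard results and a lemma.

**(Y) Young measures** [13, Chapter 6]. Let $x_j\to u$ uniformly and $\dot x_j\to\dot u$ weakly in $L^1$. After passing to a subsequence, there is a measurable family of probability measures $\nu_t$ on $R^n$, with barycentres $\dot u(t)$, such that
$$\int_I\int\phi(t,u(t),v)\,d\nu_t(v)\,dt\le\liminf_j\int_I\phi[x_j]\,dt$$
for every $\phi$ that is bounded below, measurable in $t$ and continuous in $(x,v)$.

**(MP) Maximum principle** [14, Theorem 22.26]. Let $U\subset R^n$ be closed, and let $L$ be measurable in $t$ and $C^1$ in $(x,v)$. Let $u$ minimize $\int_I L[x]\,dt$ among arcs of finite cost that satisfy (1), $\dot x\in U$ and $\|x-u\|_\infty\le\varepsilon$. Suppose that, for $v\in U$, the function $L(t,\cdot,v)$ is Lipschitz on $|x-u(t)|\le\varepsilon$ with a measurable constant $\kappa(t,v)$, and that $\kappa(t,\dot u(t))$ is integrable. Then there are $r\in\{0,1\}$ and an arc $p$, not both zero, such that $\dot p=rL_x[u]$ and $\dot u(t)$ minimizes $rL(t,u(t),v)-p(t)^Tv$ over $v\in U$. If the end points are free, then also $p(a)=p(b)=0$.

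The lemma is the Borwein–Preiss construction [11], in a form that needs no semicontinuity.

**Lemma 1:** Let $\mathcal C$ be a nonempty set, let $\Psi:\mathcal C\to R$ be bounded below, let $P$ be a bounded map from $\mathcal C$ to a Hilbert space, and let $\varepsilon>0$. There are $x_1,x_2,\ldots\in\mathcal C$ such that $P(x_j)$ converges in norm and $(x_j)$ is a minimizing sequence for
$$\Psi+\varepsilon\|P-\xi\|^2,\qquad\text{where }\ \xi=\sum_{j\ge1}2^{-j}P(x_j).$$

*Proof.* Put $\Psi_1=\Psi$. Given $\Psi_j$, choose $x_j$ with $\Psi_j(x_j)\le\inf\Psi_j+4^{-j}$ and, if $j>1$, with $\Psi_j(x_j)\le\Psi_j(x_{j-1})$. Set
$$\Psi_{j+1}=\Psi_j+\varepsilon2^{-j}\|P-P(x_j)\|^2.$$
Since $\Psi_{j+1}(x_j)=\Psi_j(x_j)$, the numbers $\Psi_j(x_j)$ do not increase. For $i>j$,
$$\Psi_j(x_i)+\varepsilon2^{-j}\|P(x_i)-P(x_j)\|^2\le\Psi_i(x_i)\le\Psi_j(x_j)\le\Psi_j(x_i)+4^{-j}.$$
Thus $P(x_j)$ is a Cauchy sequence. As $P$ is bounded, $\Psi_j$ converges uniformly, and $(x_j)$ is minimizing for the limit. Expanding the squares shows that this limit differs from $\Psi+\varepsilon\|P-\xi\|^2$ by a constant. □

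*Proof of Theorem 1.* Let $U=\{|v|\le R\}$ under (A), and $U=R^n$ under (B). In both cases $f$ is bounded below on $T\times U$. Let $\mathcal C$ be the set of arcs that satisfy (1), have graph in $T$ and velocity in $U$, and have $f[x]$ integrable. It contains all feasible arcs with graph in $T$.

Put $\theta(s)=e^{-1/s}$ for $s>0$ and $\theta(s)=0$ for $s\le0$. List the functions $g_i,h_j,-h_j$ as $c_1,\dots,c_N$, and set
$$\Phi_i=\theta(c_i),\qquad V=\Phi_1+\dots+\Phi_N.$$
Under (A), compactness gives $\gamma>0$ such that, on $T\times U$,
$$V\le\gamma\quad\Longrightarrow\quad |v|<R,\quad |g^+|\le\delta,\quad |h|\le\delta. \tag{7}$$
Define the vector function $\Phi_0=\theta(V-\gamma)\,v$ under (A), and $\Phi_0=0$ under (B). The map $\Phi=(\Phi_0,\Phi_1,\dots,\Phi_N)$ is $C^1$ and is bounded on $T\times U$.

*Step 1: a closure property.* Suppose that $x_j\in\mathcal C$, that $\int_If[x_j]\,dt$ is bounded, and that $\Phi[x_j]\to\varphi$ in $L^2$. We claim that a subsequence converges uniformly to some $u\in\mathcal C$ with
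$$\int_If[u]\,dt\le\liminf_j\int_If[x_j]\,dt,\qquad \Phi_0[u]=\varphi_0,\qquad \Phi_i[u]\le\varphi_i\quad(i\ge1). \tag{8}$$

The derivatives $\dot x_j$ are equi-integrable, by boundedness under (A) and by superlinear growth under (B). So we may assume that $x_j\to u$ uniformly and $\dot x_j\to\dot u$ weakly in $L^1$. Apply (Y) to $\operatorname{dist}(v,U)+|\Phi-\varphi(t)|^2$. It follows that, for almost every $t$, the measure $\nu_t$ is carried by
$$F_t=\{v\in U:\ \Phi(t,u(t),v)=\varphi(t)\}.$$
Since $\theta$ is injective on $[0,\infty)$, the functions $g^+$ and $h$ take constant values $\lambda$ and $\mu$ on $F_t$. The function $V$ is also constant there.

If (A) holds and $V>\gamma$ on $F_t$, then $\Phi_0$ determines $v$, so $F_t=\{\dot u(t)\}$.

In every other case, (7) and the hypotheses show that the closed set $K(t,u(t);\lambda,\mu)\cap U$ is convex and that $f(t,u(t),\cdot)$ is convex on it. This set contains $F_t$, and hence the barycentre $\dot u(t)$. Therefore $\Phi_i[u](t)\le\varphi_i(t)$ for $i\ge1$, and consequently $\Phi_0[u](t)=0=\varphi_0(t)$.

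In all cases $f[u](t)\le\int f(t,u(t),v)\,d\nu_t(v)$, either trivially or by Jensen's inequality. Applying (Y) to $\max\{f,\inf_{T\times U}f\}$ completes the proof of (8).

*Step 2: a corrected penalty that has a minimizer.* For $k\ge2$, let $n_k(t,x)=(x^TB(t)x+k^{-2})^{1/2}$. Apply Lemma 1 with
$$\Psi(x)=\int_I(f+n_k+kV)[x]\,dt,\qquad P(x)=\Phi[x]\in L^2,\qquad\varepsilon=1/k.$$
The resulting function $\xi_k$ takes values in the closed convex hull of $\Phi(T\times U)$. In particular it is bounded independently of $k$, and $0\le\xi_{k,i}\le1$ for $i\ge1$. Put
$$L_k=f+n_k+kV+\frac1k\,|\Phi-\xi_k(t)|^2.$$
The functional $\int_IL_k[x]\,dt$ has a minimizing sequence in $\mathcal C$ along which $\Phi[x_j]$ converges in $L^2$. Let $u_k$ be the limit given by Step 1. For $i\ge1$, the function $s\mapsto ks+k^{-1}(s-\xi_{k,i}(t))^2$ increases on $[0,1]$. Hence (8) shows that $u_k$ minimizes $\int_IL_k[x]\,dt$ over $\mathcal C$.

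*Step 3: convergence.* Comparison with a feasible arc of cost $J^*$ in $T$ gives
$$J(u_k)+k\int_IV[u_k]\,dt\le J^*+O(1/k). \tag{9}$$
So $\int_IV[u_k]\,dt\to0$, and therefore $\Phi[u_k]\to0$ in $L^2$. By Step 1, a subsequence converges uniformly to a feasible arc $\bar x$ in $T$ with $J(\bar x)\le\liminf J(u_k)$. By (9), $\bar x$ is a minimizer and $J(u_k)\to J^*$. We keep this subsequence. Since $\bar x$ lies strictly inside $T$, so does $u_k$ for large $k$.

*Step 4: the maximum principle in normal form.* The Lipschitz hypothesis of (MP) is immediate under (A). Under (B), $|(L_k)_x|\le C_k(1+|f|)$ on $T\times U$, because $\theta'$ is bounded. Gronwall's inequality along segments gives
$$1+|f(t,x,v)|\le e^{2C\rho}\left(1+|f(t,u_k(t),v)|\right)\quad\text{for }(t,x)\in T.$$
A multiple of the right-hand side therefore serves as $\kappa(t,v)$.

If $r=0$ in (MP), then $p$ is a nonzero constant and $\dot u_k(t)$ maximizes $p^Tv$ over $U$. This is impossible under (B). Under (A) it forces $|\dot u_k|=R$, hence $V[u_k]>\gamma$ by (7), which contradicts (9) for large $k$. Thus there are arcs $p_k$ with
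$$\dot p_k=(L_k)_x[u_k], \tag{10}$$
$$L_k[u_k]-p_k^T\dot u_k\le L_k(t,u_k,v)-p_k^Tv\quad\text{for all }v\in U. \tag{11}$$
At almost every time at which $\dot u_k(t)$ is interior to $U$, (11) gives
$$p_k=(L_k)_v[u_k]. \tag{12}$$

*Step 5: velocity estimates.* Under (B), (12) holds almost everywhere. Taking $v=0$ in (11) gives $f[u_k]\le C_k'+\|p_k\|_\infty|\dot u_k|$. By superlinear growth, $u_k$ is Lipschitz.

Now assume (A), and let $\nabla$ denote the gradient in $(x,v)$. The function $L_k-kV$ and its gradient are bounded on $T\times U$, independently of $k$. Also $\nabla V=0$ wherever $V=0$. By compactness, for each $\varepsilon>0$ there is $C_\varepsilon$ with $|\nabla V|\le\varepsilon+C_\varepsilon V$ on $T\times U$. Hence $\int_I|\nabla V[u_k]|\,dt\to0$, and (10) yields
$$\int_I|\dot p_k|\,dt=o(k).$$
The measure of $E_k=\{t:V[u_k](t)\le\gamma\}$ tends to $b-a$. By (7), equation (12) holds on $E_k$, so $\int_{E_k}|p_k|\,dt=o(k)$. Consequently
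$$\|p_k\|_\infty\le\frac1{|E_k|}\int_{E_k}|p_k|\,dt+\int_I|\dot p_k|\,dt=o(k).$$
Take $v=\dot{\bar x}(t)$ in (11) and divide by $k$:
$$V[u_k](t)\le V(t,u_k(t),\dot{\bar x}(t))+\frac{O(1)+2R\|p_k\|_\infty}{k}.$$
The right-hand side tends to zero in $L^\infty$, since $V[\bar x]=0$ and $u_k\to\bar x$ uniformly. This proves (a). For large $k$ we have $V[u_k]<\gamma$ almost everywhere. Then $|\dot u_k|<R$, equation (12) holds almost everywhere, and $\nabla\Phi_0[u_k]=0$.

*Step 6: the multipliers.* In both cases we now have
$$\nabla L_k[u_k]=\nabla(f+n_k)[u_k]+\sum_{i=1}^N\eta_i\nabla c_i[u_k],$$
where
$$\eta_i=\left(k+\frac2k\left(\Phi_i[u_k]-\xi_{k,i}\right)\right)\theta'(c_i[u_k]).$$
Each $\eta_i$ is bounded and nonnegative, and vanishes wherever $c_i[u_k]\le0$. Let the components of $y_k$ be the coefficients of the $g_i$. Let the $j$th component of $z_k$ be the coefficient of $h_j$ minus that of $-h_j$. Finally, let $w_k=u_k/n_k[u_k]$.

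Then (5) and (6) hold, and (10) and (12) give (4). Since
$$0\le(u_k^TBu_k)^{1/2}-u_k^TBw_k\le1/k,$$
we also have $J_{w_k}(u_k)\to J^*$.

*Step 7: proof of (b).* Put $\tilde\theta(s)=\int_0^s\theta$ and $\tilde V=\sum_i\tilde\theta(c_i)$, and use instead $L_k=f+n_k+k\tilde V$. This integrand is convex in $v$, so (Y) and Jensen's inequality give a minimizer $u_k$ in $\mathcal C$ without Lemma 1.

Inequality (9) holds with $\tilde V$ in place of $V$. Thus $g^+[u_k]$ and $h[u_k]$ tend to zero in measure, and again $\Phi[u_k]\to0$ in $L^2$. The derivative $\tilde\theta'=\theta$ is bounded. Steps 3–6 therefore apply, with $\gamma$ chosen for $\tilde V$ and with $\eta_i=k\theta(c_i[u_k])$.

Since $(L_k)_{vv}$ is positive definite, the map $(t,x,v)\mapsto(t,x,(L_k)_v)$ is injective and has a $C^1$ inverse on its image. The point $(t,u_k(t),p_k(t))$ lies in the image of a compact set for almost every $t$, and hence for every $t$. So $\dot u_k$ is a $C^1$ function of $(t,u_k,p_k)$, and in particular is continuous. By (10), $p_k\in C^1$, whence $u_k\in C^2$. The formulas for the multipliers show that they are $C^1$. □

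We close this section with the definitions needed for weak duality. For $F(x)=\int_I\phi[x]\,dt$, a Lipschitz arc $u$ and an arc $x$, write
$$F'(u)(x-u)=\int_I\left\{\phi_x[u]^T(x-u)+\phi_v[u]^T(\dot x-\dot u)\right\}dt.$$
In the following implications, $u$ ranges over Lipschitz arcs satisfying (1), and $x$ need only range over feasible arcs.

(i) $F$ is *pseudoconvex* if $F'(u)(x-u)\ge0$ implies $F(x)\ge F(u)$. It is *strictly pseudoconvex* if the conclusion is strict for $x\ne u$.

(ii) $F$ is *quasiconvex* if $F(x)\le F(u)$ implies $F'(u)(x-u)\le0$. The value $F(x)=-\infty$ is allowed.

## 3. FRITZ JOHN TYPE DUALITY

We pose the dual of [4] over Lipschitz arcs $u$, numbers $r$, and bounded measurable functions $y,z,w$.

**(FrCED):** Maximize $J_w(u)$ subject to $u(a)=\alpha$, $u(b)=\beta$ and
$$r(f_x[u]+Bw)+y^Tg_x[u]+z^Th_x[u]=Dp,\qquad p=rf_v[u]+y^Tg_v[u]+z^Th_v[u], \tag{13}$$
$$\int_Iy^Tg[u]\,dt\ge0,\qquad\int_Iz^Th[u]\,dt\ge0, \tag{14}$$
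$$w^TBw\le1,\qquad(r,y(t))\ge0,\qquad(r,y(t),z(t))\ne0,\qquad t\in I. \tag{15}$$

Let **(ND)**, the normal dual, be the restriction of (FrCED) to $r=1$. Let **(SD)** be the further restriction by the pointwise sign conditions (6). We say that weak duality holds for one of these duals if $J(x)\ge J_w(u)$ for all primal and dual feasible points.

Some restriction is natural. If $h\equiv0$, then $r=0$, $y=0$ and a constant $z\ne0$ satisfy (13)–(15) for every $u$, and weak duality for (FrCED) generally fails. For normal points the usual Mond–Weir argument applies, and we include it for completeness.

**Theorem 2 (Weak Duality):** Let $x$ be feasible for (CEP), let $(u,y,z,w)$ be feasible for (ND), and let $J_w$ be pseudoconvex. Assume either that

(i) $\int_Iy^Tg\,dt$ and $\int_Iz^Th\,dt$ are quasiconvex, or that

(ii) (6) holds and, for each $t$, the functions $g_i,\pm h_j$ have convex sublevel sets in $(x,v)$.

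Then $J(x)\ge J_w(u)$.

*Proof.* Write $G=\int_Iy^Tg\,dt$ and $H=\int_Iz^Th\,dt$. By (13) and the end conditions,
$$(J_w+G+H)'(u)(x-u)=p^T(x-u)\Big|_a^b=0. \tag{16}$$
In case (i), $G(x)\le0\le G(u)$ and $H(x)=0\le H(u)$. So $G'(u)(x-u)\le0$ and $H'(u)(x-u)\le0$.

In case (ii), fix $t$. Each of the functions $y_i(t)g_i(t,\cdot,\cdot)$ and $z_j(t)h_j(t,\cdot,\cdot)$ has convex sublevel sets. Each is nonpositive at $(x,\dot x)$ and nonnegative at $(u,\dot u)$. Its derivative at $(u,\dot u)$ in the direction $(x-u,\dot x-\dot u)$ is therefore nonpositive. Integration gives the same two inequalities.

In both cases (16) yields
$$J_w'(u)(x-u)\ge0. \tag{17}$$
Pseudoconvexity and (3) give $J(x)\ge J_w(x)\ge J_w(u)$. □

**Theorem 3 (Strong Duality):** Suppose that (CEP) has an optimal solution, and that all its optimal solutions lie strictly inside a tube on which (A) or (B) holds. Then
$$\min(\mathrm{CEP})\le\sup(\mathrm{SD})\le\sup(\mathrm{ND})\le\sup(\mathrm{FrCED}). \tag{18}$$
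Consequently, each of the three duals has value $\min(\mathrm{CEP})$ if and only if weak duality holds for it.

In particular, suppose that $J_w$ is pseudoconvex whenever $w^TBw\le1$.

(i) If $\int_Iy^Tg\,dt$ and $\int_Iz^Th\,dt$ are quasiconvex for all feasible points of (ND), then $\min(\mathrm{CEP})=\sup(\mathrm{ND})$.

(ii) If the functions $g_i,\pm h_j$ have convex sublevel sets in $(x,v)$ for each $t$, then $\min(\mathrm{CEP})=\sup(\mathrm{SD})$.

*Proof.* The minimizers in the tube are exactly the optimal solutions of (CEP), so Theorem 1 applies with $J^*=\min(\mathrm{CEP})$. By (4)–(6), the points it provides are feasible for (SD), and their values tend to $J^*$. This is the first inequality in (18). The others follow from inclusion of the feasible sets. Weak duality is the reverse inequality, and Theorem 2 supplies it in cases (i) and (ii). □

**Remark 1:** Inequality (18) does not depend on how weak duality is obtained. For instance, the proof of Theorem 2(i) is unchanged if $x-u$ is replaced, in the definitions, by a common arc $\eta(x,u)$ that vanishes at $a$ and $b$. Hypotheses of invex type, as in [15], therefore also give a zero gap in the setting of Theorem 3.

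**Remark 2:** Under the additional hypotheses of Theorem 1(b), inequality (18) remains true when the duals are restricted to the piecewise smooth functions used in [4]. If some optimal solution of (CEP) is also piecewise smooth, then Theorem 3 holds entirely within the function classes of [4].

**Remark 3:** Suppose that the convexity requirement of (B) holds for all $(t,x)$, and that some Lipschitz arc $\bar x$ is optimal among Lipschitz arcs. Append the constraint $|\dot x|^2\le M^2$, where $M>\|\dot{\bar x}\|_\infty$. The new problem has value $J(\bar x)$, has uniformly bounded feasible arcs, and satisfies (A) on every tube. Theorem 3 applies to it and its duals with no growth assumption.

**Theorem 4 (Strict Converse Duality):** Assume the hypotheses in the first sentence of Theorem 3. Let $(u,y,z,w)$ be optimal for (ND) or (SD), let (i) or (ii) of Theorem 2 hold at this point, and let $J_w$ be strictly pseudoconvex. Then $u$ is the unique optimal solution of (CEP).

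*Proof.* Let $\bar x$ be any optimal solution. By (18) and (3), $J_w(u)\ge J(\bar x)\ge J_w(\bar x)$. If $\bar x\ne u$, then (17) and strict pseudoconvexity give $J_w(\bar x)>J_w(u)$, a contradiction. □

In the following examples $n=1$, $B=0$ and $\alpha=\beta=0$.

**Example 1 (The supremum need not be attained):** Let $I=[0,2]$ and $\psi(t)=\max\{1-t,0\}^2$. Take
$$f=v^2+\psi(t)x,\qquad g=x^2+v^2-\psi(2-t),$$
with no equality constraint. Feasible arcs vanish on $[0,1]$, so their cost is $\int_I\dot x^2dt$. Hence $\bar x=0$ is the unique solution. Condition (A) holds and the data are convex, so Theorem 3 gives $\sup(\mathrm{ND})=0$.

At $u=0$, equation (13) reads $r\psi=0$, so $r=0$. Then (14) forces $y=0$ on $(1,2)$, contrary to (15). Thus no dual feasible point has $u=\bar x$. By Theorem 4, neither (ND) nor (SD) has an optimal solution.

The closed range hypothesis is vacuous here, and $\int_Iyg\,dt$ is strictly convex for every positive $y$. So [4, Theorem 3], with its pointwise nontriviality condition, is false as stated.

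**Example 2 (A condition on large velocities is needed):** Let $I=[-2,2]$, $f=x$ and $h=(t^2-1)v$, with no inequality constraint. The only feasible arc is $0$, and all our convexity requirements hold.

In (13), $p=(t^2-1)z$ and $\dot p=r$. Since $z$ is bounded, $p(-1)=p(1)=0$. Hence $r=0$, $p=0$ and $z=0$, so (FrCED) is infeasible.

Now either append the constraint $v^2-1\le0$ or replace $f$ by $x+v^2$. There is still no dual feasible point with $u=0$, by the same calculation and (14). Nevertheless (A) or (B) now holds, and Theorem 3 gives $\sup(\mathrm{ND})=0$.

**Example 3 (Piecewise smooth primal arcs do not suffice):** Let $I=[0,1]$. Let $\chi$ be a smooth function whose zero set $E$ is nowhere dense and has positive measure. Take $f=x+v^2$ and $h=\chi(t)v$. The only piecewise smooth feasible arc is $0$.

Split $E$ into a left and a right part of equal measure. Put $\dot x=-\varepsilon$ on the first, $\dot x=\varepsilon$ on the second, and $\dot x=0$ elsewhere. For small $\varepsilon>0$ this is a feasible Lipschitz arc of negative cost. By Theorem 2, $\sup(\mathrm{ND})<0$. Thus the piecewise smooth problem has a gap, although (B) holds.

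We have not determined whether the convexity in (A) and (B) can be assumed for $\lambda=0$, $\mu=0$ alone.

## 4. PROBLEMS WITH NATURAL BOUNDARY VALUES

Free end points lead to the following pair.

**(CEP$_N$):** Minimize $J(x)$ subject to (2).

**(FrCED$_N$):** Maximize $J_w(u)$ subject to (13)–(15) and
$$p(a)=p(b)=0. \tag{19}$$

The two restricted duals are defined as before, and (1) is dropped from the definitions of generalized convexity.

**Theorem 5:** Theorems 1–4 hold for this pair, under the same hypotheses, with (19) in place of the end conditions on the dual arcs.

*Proof.* Omit (1) from the definition of $\mathcal C$. Its arcs remain uniformly bounded because their graphs lie in $T$, so Steps 1–3 of the proof of Theorem 1 are unchanged. In Step 4, (MP) now also gives (19). Steps 5–7 do not use (1). Finally, (19) makes the boundary term in (16) vanish, so the proofs of Theorems 2–4 apply. □

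## 5. NONLINEAR PROGRAMMING PROBLEMS

When the data depend only on $x\in R^n$ and $B=0$, the static counterparts of these problems are those of Husain and Srivastav [16].

**(CEP$_1$):** Minimize $f(x)$ subject to $g(x)\le0$ and $h(x)=0$.

**(CED$_1$):** Maximize $f(u)$ subject to
$$rf_x(u)+y^Tg_x(u)+z^Th_x(u)=0,$$
$$y^Tg(u)\ge0,\qquad z^Th(u)\ge0,\qquad(r,y)\ge0,\qquad(r,y,z)\ne0.$$

If the solution set of (CEP$_1$) is nonempty and bounded, then $\sup(\mathrm{CED}_1)\ge\min(\mathrm{CEP}_1)$. To see this, minimize $f+kV$ over a closed ball containing the solution set in its interior. Every cluster point of the minimizers is optimal, so the minimizers are eventually interior to the ball. Their stationarity equations give dual feasible points with $r=1$.

This static argument is the classical one of [10]. Theorem 3 extends its conclusion to continuous programs satisfying (A) or (B).
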